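# A product form of the matrix Chernoff bound, with applications to optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of rounding a fractional experimental design in dimension $d$. Methods based on the matrix exponential, including the entropy-regularized algorithm of Chen and Biros, lose a factor $\log d$ to a union bound. We remove the union bound. The matrix Chernoff inequality says that a randomly weighted sum of positive semidefinite matrices has a large smallest eigenvalue with probability at least $1-dq$, where $q$ is the scalar Chernoff bound. We prove that this probability is at least $(1-q)^d$, with the same $q$ and no assumption on rank or commutativity. The result follows from a determinantal strengthening of the matrix Laplace transform method. We derive a deterministic one-pass rounding rule that succeeds under the Chernoff condition with rank in place of dimension, and show that its constant is optimal. The rule gives a $\log r+O(\log\log r)$ approximation for weighted semidefinite covering with matrices of rank $r$, matching the hardness of set cover. We also prove that entropy-regularized selection needs $\Omega(d\log d/\epsilon^2)$ samples at every learning rate, while the same selection rule with the Bose–Einstein entropy needs only $O(d/\epsilon^2)$.

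## 1. Introduction

When labels are expensive and must be ordered in one batch, a learner has to choose a few points from a large pool before seeing their labels. For linear and logistic models, the quality of the choice is governed by the sum of the information matrices of the chosen points [10, 11]. A point contributes a matrix of rank one in linear regression, and a matrix of rank $c-1$ in logistic regression with $c$ classes.

**Definition 1.1 (Design problem).** Given positive semidefinite $d\times d$ matrices $H_1,\dots,H_n$, a prior $\Lambda\succeq0$ and a budget $k$, minimize $f(\Lambda+\sum_i s_iH_i)$ over nonnegative integers $s_i$ with $\sum_i s_i=k$. The optimal value is denoted by $f^*$. Ridge regression corresponds to $\Lambda=\lambda I$.

**Assumption 1.2** ([4, 11])**.** The criterion $f$ is convex and nonincreasing in the Loewner order, and $f(tA)\le f(A)/t$ for $t\in(0,1)$.

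The usual approach is to solve a convex relaxation and round it. After a change of basis, one has matrices $F_i\succeq0$ and weights $\pi_i$ with $\sum_i\pi_iF_i=I$. The task is to select about $\sum_i\pi_i$ matrices whose sum has smallest eigenvalue at least $1-\epsilon$. There are two main families of tools.

- **Exponential potentials.** The matrix Chernoff bound [1, 21] shows that independent sampling succeeds with probability at least $1-dq$, where $q$ is the scalar Chernoff bound. It has the correct exponent and applies to any rank, but it says nothing when $q\ge1/d$.
- **Barrier potentials and interlacing.** These give designs of size $O(d/\epsilon^2)$ for rank-one matrices [4, 5, 7, 15]. They produce a good selection without estimating how likely a random selection is to be good.

Chen and Biros [11] asked how the two kinds of potential compare in greedy sample selection. They proved that $O(d\log d/\epsilon^2)$ samples suffice for the entropy regularizer, and found that in experiments it performs almost identically to the $\ell_{1/2}$ barrier.

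For diagonal matrices the situation is well understood. Success is the intersection of $d$ increasing events, so Harris's inequality [13] improves $1-dq$ to $(1-q)^d$. Srinivasan [19] used this to improve randomized rounding for covering programs. Without commutativity there are no $d$ fixed events to correlate, since the eigenvectors depend on the sample.

We show that the product bound holds nevertheless. Our starting point is the selection score of [11], which is derived there from the Golden–Thompson inequality for $\operatorname{Tr}e^{-Y}$. The same score turns out to control $\det(I-e^{-Y})$.

### 1.1. Our contributions

- **A determinantal Laplace transform bound (Theorem 2.2, Corollary 2.3).** For independently weighted sums of positive semidefinite matrices, the trace in Tropp's master bound can be replaced by a determinant, with no loss in any constant. This gives the bound $(1-q)^d$ for either tail. It is our main result.
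- **The role of the regularizer (Theorems 3.2 and 3.3).** The bound $d\log d/\epsilon^2$ of [11] is tight for their algorithm, even with the best learning rate. The Bose–Einstein entropy removes the logarithm without changing the selection rule.
- **One-pass rounding with a sharp threshold (Theorems 4.1 and 4.2).** A deterministic rule that accepts or rejects each matrix on arrival succeeds under the Chernoff condition with $d$ replaced by the rank. It handles priors and selection without replacement, and arbitrary costs after sorting.
- **Semidefinite covering (Theorem 4.3).** We improve the $O(\log d)$ ratio of Wigderson and Xiao [22] to $\log r+O(\log\log r)$, where $r$ bounds the ranks.

### 1.2. Notation

All matrices are real and symmetric, $\langle A,B\rangle=\operatorname{Tr}(AB)$, and $\|\cdot\|$ is the operator norm. Logarithms are natural. We write

$$
h(Y)=\begin{cases}\det(I-e^{-Y}),&Y\succ0,\\0,&\text{otherwise,}\end{cases}
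\qquad
\varphi(\epsilon)=\epsilon+(1-\epsilon)\log(1-\epsilon),
\qquad
\psi(b)=\frac{b}{1-e^{-b}},
$$

with $\psi(0)=1$. Running times are in real arithmetic, with an eigendecomposition counted as $O(d^3)$ operations.

### 1.3. Organization of the paper

Section 2 presents the probabilistic results. Section 3 applies them to regret minimization, and Section 4 treats priors, costs and covering. Proofs are in the appendices. Apart from elementary facts, they use only one external result, Lemma A.1.

## 2. A determinantal bound for random designs

Everything in the paper rests on the following inequality.

**Proposition 2.1 (Determinantal Golden–Thompson inequality).** *Let $Y\succ0$ and $N=(e^Y-I)^{-1}$. If $B\succeq0$ or $B\preceq0$, then*

$$
h(Y+B)\ \ge\ h(Y)\,\bigl(1+\langle N,\,I-e^{-B}\rangle\bigr).
$$

### 2.1. The master bound

**Theorem 2.2.** *Let $F_1,\dots,F_n\succeq0$. Let $\xi_1,\dots,\xi_n$ be independent real random variables such that $K_i=-\log\mathbb E\,e^{-\xi_iF_i}$ is finite. For every symmetric $B$,*

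$$
\mathbb P\Bigl(B+\sum_i\xi_iF_i\succ0\Bigr)\ \ge\ \mathbb E\,h\Bigl(B+\sum_i\xi_iF_i\Bigr)\ \ge\ h\Bigl(B+\sum_iK_i\Bigr).\tag{2.1}
$$

*More generally, let $F_t\succeq0$ be predictable and $\xi_t$ adapted with respect to a filtration $(\mathcal F_t)$, and suppose $K_t=-\log\mathbb E[e^{-\xi_tF_t}\mid\mathcal F_{t-1}]$ is finite. Fix $Y_0$ and put $Y_t=Y_0+\sum_{i\le t}(\xi_iF_i-K_i)$. Then $h(Y_t)$ is a submartingale, and*

$$
\mathbb P(Y_t\succ0\text{ for all }t)\ \ge\ h(Y_0).
$$

With $Y=B+\sum_iK_i$, Tropp's master bound [21] gives $1-\operatorname{Tr}e^{-Y}$ for the probability in (2.1). We always have $h(Y)\ge1-\operatorname{Tr}e^{-Y}$, and $h(Y)$ is positive as soon as $Y\succ0$.

### 2.2. Tail bounds

**Corollary 2.3 (Product form of the matrix Chernoff bound).** *Let $M=\sum_i\xi_iF_i$, with $F_i\succeq0$ and independent $\xi_i$. In (a) and (b), assume that $\|F_i\|\le\delta$ and that each $\xi_i$ is Poisson or takes values in $[0,1]$.*

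*(a) If $\mathbb EM\succeq I$ and $0<\epsilon<1$, then*

$$
\mathbb P\bigl(\lambda_{\min}(M)>1-\epsilon\bigr)\ge\bigl(1-e^{-\varphi(\epsilon)/\delta}\bigr)^d.
$$

*(b) If $\mathbb EM\preceq I$ and $\epsilon>0$, then*

$$
\mathbb P\bigl(\lambda_{\max}(M)<1+\epsilon\bigr)\ge\bigl(1-e^{-\varphi(-\epsilon)/\delta}\bigr)^d.
$$

*(c) If $\mathbb Ee^{s\xi_i}\le e^{s^2/2}$ for all $s\in\mathbb R$, and $\sum_iF_i^2\preceq\sigma^2I$, then for $t>0$,*

$$
\mathbb P\bigl(\lambda_{\max}(M)<t\bigr)\ge\bigl(1-e^{-t^2/(2\sigma^2)}\bigr)^d.
$$

**Remark 2.4 (Sharpness).** Take $F_j=\delta e_je_j^\top$ for $j\le d$, with Poisson weights of mean $1/\delta$. The probability in (a) is then exactly $(1-q')^d$, where $q'=e^{-(1+o(1))\varphi(\epsilon)/\delta}$ as $\delta\to0$. For fixed $\delta$, the inequality becomes an equality as $\epsilon\to1$.

Semidefiniteness cannot be dropped. For $B=I$, $F=\operatorname{diag}(1,-1)$ and a random sign $\xi$, the left side of (2.1) is zero and the right side is positive.

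**Remark 2.5 (Earlier bounds beyond the union bound).** The closest argument is that of Reis and Rothvoss [18]. They obtain one-sided bounds of the form $c^d$, with $c$ an absolute constant, by applying Jensen's inequality to a separately convex function. Our proof has the same outline, but the function $h$ makes the base tend to one at the Chernoff rate.

Akbas and Sra [2, 3] use powers of $\det(I-X^2)$ to prove small-ball estimates. For random signs with $\sum_iF_i^2=\sigma^2I$, the bound of [3] is $\exp(-Cd\sigma^2/t^2)$, once $t^2$ exceeds a constant multiple of $\sigma^2+\max_i\operatorname{Tr}F_i^2$. Their estimates are two-sided and allow indefinite matrices. In the one-sided semidefinite case, part (c) replaces $C\sigma^2/t^2$ by essentially $e^{-t^2/(2\sigma^2)}$, and it holds for all $t$ and all ranks.

### 2.3. Sampling a good design

The success probability in (2.1) may be exponentially small. One can still sample a successful outcome directly.

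**Corollary 2.6.** *In the setting of (2.1), suppose that the $\xi_i$ take finitely many values and that $Y_0=B+\sum_iK_i\succ0$. For $t=1,\dots,n$, draw $z_t=z$ with probability proportional to*

$$
\mathbb P(\xi_t=z)\,h(Y_{t-1}+zF_t-K_t),
$$

*and set $Y_t=Y_{t-1}+z_tF_t-K_t$. Then $B+\sum_iz_iF_i\succ0$ always holds. The law of $(z_i)$ has density at most $1/h(Y_0)$ with respect to the law of $(\xi_i)$.*

For Bernoulli weights as in Corollary 2.3(a), the density is at most $(1-q)^{-d}$, where $q=e^{-\varphi(\epsilon)/\delta}$. The design therefore inherits any property of independent sampling whose failure probability is much smaller than $(1-q)^d$.

## 3. Optimal design via the Bose–Einstein regularizer

In this section $\Lambda=0$ and selection is with replacement.

### 3.1. Relaxed problem

Let $\pi$ minimize $f(\sum_i\pi_iH_i)$ over $\pi\ge0$ with $\sum_i\pi_i=k$, and assume that $\Sigma=\sum_i\pi_iH_i\succ0$. Define

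$$
F_i=\Sigma^{-1/2}H_i\Sigma^{-1/2},\qquad \kappa=\sum_i\pi_i\|F_i\|.
$$

Then $\sum_i\pi_iF_i=I$. If all ranks are at most $r$, then $d/r\le\kappa\le d$. By Assumption 1.2, a selection with $\lambda_{\min}(\sum_tF_{i_t})\ge1-\epsilon$ has objective value at most $f^*/(1-\epsilon)$.

### 3.2. Rounding via regret minimization

We use Follow-the-Regularized-Leader, as in [4, 5, 11]. The action set is $\{A\succeq0:\operatorname{Tr}A=m\}$ for a parameter $m>0$. The regularizer is the negative Bose–Einstein entropy from statistical mechanics,

$$
w(A)=\operatorname{Tr}\bigl[A\log A-(I+A)\log(I+A)\bigr].
$$

Let $M_t=\sum_{s\le t}F_{i_s}$. Since $w$ is strictly convex with gradient $\log A-\log(I+A)$, the minimizer of $\alpha\langle A,M_{t-1}\rangle+w(A)$ is

$$
A_t=\bigl(\exp(\alpha M_{t-1}+\nu_tI)-I\bigr)^{-1}.\tag{3.1}
$$

Here $\nu_t>-\alpha\lambda_{\min}(M_{t-1})$ is the unique number for which $\operatorname{Tr}A_t=m$. Deleting the term $-I$ in (3.1) gives the entropy action of [11], up to scale.

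**Theorem 3.1 (Lower bound on $\lambda_{\min}$).** *For all $\alpha,m>0$ and all indices $i_1,\dots,i_k$,*

$$
\lambda_{\min}(M_k)\ \ge\ -\frac{1+\log(1+d/m)}{\alpha}+\frac1{\alpha m}\sum_{t=1}^k\log\bigl(1+\langle A_t,\,I-e^{-\alpha F_{i_t}}\rangle\bigr).
$$

### 3.3. Algorithm and complexity

> **Algorithm 1.** For $t=1,\dots,k$, compute $A_t$ from (3.1) and select an index $i_t$ maximizing $\langle A_t,\,I-e^{-\alpha F_i}\rangle$.

When $F_i=\tilde x_i\tilde x_i^\top$, the score equals

$$
\bigl(1-e^{-\alpha\|\tilde x_i\|^2}\bigr)\,\frac{\tilde x_i^\top A_t\tilde x_i}{\|\tilde x_i\|^2},\tag{3.2}
$$

which is the score of [11]. Once the matrices $I-e^{-\alpha F_i}$ are available, each round costs $O(d^3+nd^2)$.

### 3.4. Performance guarantee

**Theorem 3.2.** *Let $L=1+\log(1+d/\kappa)$. With $m=\kappa$ and $\alpha=\sqrt{2kL/(3\kappa)}$, Algorithm 1 achieves*

$$
\lambda_{\min}(M_k)\ge1-\sqrt{6\kappa L/k}.
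$$

*For $\epsilon\in(0,1)$, its objective value is therefore at most $(1+\epsilon)f^*$ whenever $k\ge24\kappa L/\epsilon^2$. In rank one, $k\ge41d/\epsilon^2$ suffices.*

For $c$-class logistic regression with features $x_i\in\mathbb R^{d_0}$, we have $d=(c-1)d_0$. Suppose that $C\otimes x_ix_i^\top\preceq H_i\preceq R\,C\otimes x_ix_i^\top$ for some fixed $C\succ0$ and $R\ge1$. Then $\|F_i\|\le R\,x_i^\top(\sum_j\pi_jx_jx_j^\top)^{-1}x_i$, so $\kappa\le Rd_0$. A budget of $24Rd_0(1+\log c)/\epsilon^2$ then suffices for rounding, whereas the bound in [10] is linear in $c$.

The next result shows that the change of regularizer is necessary. By *entropy selection* we mean the rule (3.2) with $A_t\propto e^{-\alpha M_{t-1}}$, as in [11].

**Theorem 3.3.** *Let $d\ge8$ be a power of two and let $k$ be a multiple of $3d$. There is a rank-one pool with the following property for the criterion $f=1/\lambda_{\min}$. For every $\alpha>0$ and every way of breaking ties, entropy selection, with or without replacement, returns a design whose smallest eigenvalue is at most*

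$$
1-\frac1{400}\min\Bigl\{1,\sqrt{\frac{d\log(d/2)}{k}}\Bigr\}
$$

*times that of an optimal design.*

One pool defeats all learning rates, so a grid search over $\alpha$ does not help.

## 4. Regularized design and one-pass rounding

Suppose that pairs $(x_t,F_t)$ arrive one at a time, with

$$
x_t\in[0,1],\qquad F_t\succeq0,\qquad\|F_t\|\le\delta,\qquad\operatorname{Tr}F_t\le r\delta.\tag{4.1}
$$

Here $r\ge1$, and the last condition is automatic for matrices of rank at most $r$. For parameters $b,\theta,\tau>0$, put

$$
a=\log\Bigl(1+\frac{br}{\tau}\Bigr),\qquad
\Delta=\frac{\delta a}{b},\qquad
\rho=\frac{\psi(b)(e^{\theta+\tau}-1)-\tau}{\theta}\ \ge1.
$$

> **Algorithm 2.** Start with $Y_0=aI$. On receiving $(x_t,F_t)$, put $\tau_t=\tau\operatorname{Tr}F_t/(r\delta)$ and choose $z_t\in\{0,1\}$ to maximize
> $$h\bigl(Y_{t-1}+\tfrac b\delta(z-x_t)F_t\bigr)\,e^{-(\theta+\tau_t)z}.$$
> Set $Y_t=Y_{t-1}+\frac b\delta(z_t-x_t)F_t$.

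The algorithm stores one matrix and spends $O(d^3)$ operations per arrival. It is deterministic, so the stream may depend on its earlier decisions.

**Theorem 4.1.** *For every stream satisfying (4.1) and every $t$,*

$$
\sum_{i\le t}z_iF_i\ \succ\ \sum_{i\le t}x_iF_i-\Delta I
\qquad\text{and}\qquad
\sum_{i\le t}z_i\ \le\ \rho\sum_{i\le t}x_i.
$$

*Consequently, $\sum_ic_iz_i\le\rho\sum_ic_ix_i$ for every nonincreasing sequence of costs $c_i\ge0$.*

Neither bound depends on the dimension or on the length of the stream.

**Performance guarantee.** Matrix Chernoff requires $\delta\log d<\varphi(\epsilon)$. The next theorem replaces $d$ by $r$ and shows that the resulting threshold is exact.

**Theorem 4.2.** *Let $\epsilon\in(0,1)$, $\pi\in[0,1]^n$ and $c_i\ge0$. Let $\Sigma=\Lambda+\sum_i\pi_iH_i\succ0$, and suppose that the matrices $F_i=\Sigma^{-1/2}H_i\Sigma^{-1/2}$ satisfy (4.1). Assume one of the following.*

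*(a) $\delta\log(1+r)\le\epsilon^2/28$.*

*(b) $\delta\log r\le\chi$ for some $\chi<\varphi(\epsilon)$, and $r\ge r_0(\epsilon,\chi)$.*

*Then one pass of Algorithm 2, in order of decreasing cost, finds $S\subseteq[n]$ with*

$$
|S|\le\sum_i\pi_i,\qquad\sum_{i\in S}c_i\le\sum_ic_i\pi_i,\qquad\Lambda+\sum_{i\in S}H_i\succeq(1-\epsilon)\Sigma.
$$

*Conversely, for every $\chi>\varphi(\epsilon)$ and all large $r$, there is an instance with $\Lambda=0$, unit costs and $\delta\log r=\chi$ in which no such $S$ exists.*

**Theorem 4.3 (Semidefinite covering).** *Let $0\preceq F_i\preceq I$ and $\operatorname{Tr}F_i\le r$, where $r\ge16$, and let $c_i\ge0$. Given $x\ge0$ with $\sum_ix_iF_i\succeq I$, Algorithm 2 yields nonnegative integers $s_i$ with*

$$
\sum_is_iF_i\succeq I,\qquad\sum_ic_is_i\le\bigl(\log r+O(\log\log r)\bigr)\sum_ic_ix_i.
$$

For diagonal $0/1$ matrices this is weighted set cover with sets of size at most $r$. There the greedy algorithm achieves $1+\log r$ [12], and a ratio of $\log r-O(\log\log r)$ is NP-hard [20]. Noncommutativity thus costs nothing in the leading term.

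**Remark 4.4.** Scalar counterparts of Theorems 4.2 and 4.3 appear in [9, 19]. Lau and Zhou [16] round rank-one matrices with costs, at an additive loss of $O(d\max_ic_i/\epsilon)$. Sorting by weight is also used in [18], to control a linear functional.

Kathuria [14] extends the Kadison–Singer theorem [17] to rank $r$, with two-sided discrepancy $10^4\sqrt{\delta\log(2r)}$ and a polynomial-time offline algorithm. We therefore do not claim the order $\sqrt{\delta\log r}$ as new for offline rounding. The new features here are the exact threshold and the one-pass guarantee.

## 5. Conclusions

For sums of positive semidefinite matrices with independent scalar weights, the Chernoff bound behaves as if the $d$ eigenvalues failed independently. The function behind this, $\det(I-e^{-Y})$, acts as an exponential potential far from the boundary of the cone and as a barrier near it. It yields linear-size designs from the selection rule of [11], and optimal leading constants for rounding at higher rank.

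All of our bounds are one-sided, which is what design criteria require. They do not imply the Kadison–Singer theorem, and we have not studied the algorithms numerically.

## Appendix A. Supporting lemmas

**Lemma A.1** (Golden–Thompson for Schatten norms; [6], [8, §IX.3])**.** *For symmetric $U,V$ and every integer $j\ge1$,*

$$
\operatorname{Tr}e^{j(U+V)}\le\operatorname{Tr}\bigl[(e^{U/2}e^Ve^{U/2})^j\bigr].
$$

**Lemma A.2.** *If $c_1,\dots,c_d>-1$ are all nonnegative or all nonpositive, then $\prod_j(1+c_j)\ge1+\sum_jc_j$.*

*Proof.* Use induction and the inequality $(1+s)(1+c)\ge1+s+c$, valid when $sc\ge0$. ∎

**Lemma A.3.** *The function $h$ is continuous, takes values in $[0,1]$, and is nondecreasing in the Loewner order.*

*Proof.* We have $h(Y)=\prod_j\max\{0,1-e^{-\lambda_j(Y)}\}$, and each ordered eigenvalue is continuous and monotone in $Y$. ∎

We also use the elementary inequalities

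$$
1-e^{-s}\ge\frac{s}{\psi(b)}\quad(0\le s\le b),\qquad1\le\psi(b)\le1+b,\qquad\log(1+y)\ge\frac{2y}{2+y}\quad(y\ge0).\tag{A.1}
$$

## Appendix B. Proofs of Section 2

### B.1. Proof of Proposition 2.1

Put $G=e^{-Y/2}e^{-B}e^{-Y/2}$ and $C=N^{1/2}(I-e^{-B})N^{1/2}$. Since $(I-e^{-Y})^{1/2}N^{1/2}=e^{-Y/2}$,

$$
I-G=(I-e^{-Y})^{1/2}\,(I+C)\,(I-e^{-Y})^{1/2}.\tag{B.1}
$$

The matrix $C$ is semidefinite, and $\operatorname{Tr}C=\langle N,I-e^{-B}\rangle$. If $\operatorname{Tr}C\le-1$, there is nothing to prove. Otherwise all eigenvalues of $C$ exceed $-1$. Then (B.1) gives $0\prec G\prec I$, and Lemma A.2 gives

$$
\det(I-G)=h(Y)\det(I+C)\ge h(Y)(1+\operatorname{Tr}C).
$$

By Lemma A.1,

$$
\sum_{j\ge1}\frac{\operatorname{Tr}e^{-j(Y+B)}}{j}\ \le\ \sum_{j\ge1}\frac{\operatorname{Tr}G^j}{j}\ =\ -\log\det(I-G)\ <\ \infty.
$$

Convergence of the left side forces $Y+B\succ0$, and its value is then $-\log h(Y+B)$. Hence $h(Y+B)\ge\det(I-G)$. ∎

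### B.2. Proof of Theorem 2.2

**Proof sketch.** Proposition 2.1 applies only to semidefinite increments. We therefore reveal each weight through a sequence of threshold questions. Each answer moves the conditional Laplace transform up or down in the Loewner order.

**Lemma B.1.** *Let $F\succeq0$, and let $\xi$ be a real random variable for which $Z=\mathbb Ee^{-\xi F}$ is finite. Then $\mathbb E\,h(Y+\xi F)\ge h(Y-\log Z)$ for every symmetric $Y$.*

*Proof.* Suppose first that $\xi$ takes finitely many values, and use induction on their number. With one value there is equality.

Otherwise let $E_0$ be the event that $\xi$ takes its smallest value, and let $E_1$ be its complement. Put $p_j=\mathbb P(E_j)$ and $Z_j=\mathbb E[e^{-\xi F}\mid E_j]$. The induction hypothesis gives

$$
\mathbb E\,h(Y+\xi F)\ge p_0\,h(Y-\log Z_0)+p_1\,h(Y-\log Z_1).\tag{B.2}
$$

The matrices $Z_0$, $Z_1$ and $Z=p_0Z_0+p_1Z_1$ are positive definite functions of $F$, so they commute. They satisfy $Z_1\preceq Z\preceq Z_0$ because $F\succeq0$. Thus each $B_j=\log Z-\log Z_j$ is semidefinite, and $p_0e^{-B_0}+p_1e^{-B_1}=I$.

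Let $Y'=Y-\log Z$. We may assume $Y'\succ0$, since otherwise $h(Y')=0$. By Proposition 2.1, the right side of (B.2) is

$$
\sum_jp_j\,h(Y'+B_j)\ \ge\ h(Y')\Bigl(1+\bigl\langle(e^{Y'}-I)^{-1},\ I-\textstyle\sum_jp_je^{-B_j}\bigr\rangle\Bigr)=h(Y').
$$

For general $\xi$, choose finitely valued $\xi^{(l)}\to\xi$ lying between $0$ and $\xi$. Then $e^{-s\xi^{(l)}}\le1+e^{-s\xi}$ for each eigenvalue $s$ of $F$. Dominated convergence and Lemma A.3 let us pass to the limit on both sides. ∎

*Full proof of Theorem 2.2.* Apply Lemma B.1 conditionally on $\mathcal F_{t-1}$, with $Y=Y_{t-1}-K_t$. This gives $\mathbb E[h(Y_t)\mid\mathcal F_{t-1}]\ge h(Y_{t-1})$.

Let $T$ be the first time at which $Y_T\not\succ0$. Since $h$ vanishes at that time and $h\le1$, optional stopping gives

$$
h(Y_0)\le\mathbb E\,h(Y_{t\wedge T})\le\mathbb P(T>t).
$$

Letting $t\to\infty$ proves the time-uniform bound. For (2.1), take $Y_0=B+\sum_iK_i$, so that $Y_n=B+\sum_i\xi_iF_i$, and use $h(Y)\le\mathbf 1\{Y\succ0\}$. ∎

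### B.3. Proof of Corollary 2.3

Let $\mu_i=\mathbb E\xi_i$. In (a) and (b),

$$
\log\mathbb Ee^{s\xi_i}\le\mu_i(e^s-1)\qquad(s\in\mathbb R).
$$

This is an equality for Poisson weights and follows from convexity for weights in $[0,1]$. In each part we apply (2.1) to the matrices $\alpha F_i$ and use the monotonicity of $h$.

(a) Take $\alpha\delta=-\log(1-\epsilon)$ and $B=-\alpha(1-\epsilon)I$. By (A.1), $K_i\succeq\mu_i(I-e^{-\alpha F_i})\succeq(\epsilon/\delta)\mu_iF_i$. Hence $B+\sum_iK_i\succeq(\varphi(\epsilon)/\delta)I$.

(b) Use the weights $-\xi_i$, with $\alpha\delta=\log(1+\epsilon)$ and $B=\alpha(1+\epsilon)I$. By convexity of the exponential, $K_i\succeq-\mu_i(e^{\alpha F_i}-I)\succeq-(\epsilon/\delta)\mu_iF_i$. Hence $B+\sum_iK_i\succeq(\varphi(-\epsilon)/\delta)I$.

(c) Use the weights $-\xi_i$, with $\alpha=t/\sigma^2$ and $B=\alpha tI$. Then $K_i\succeq-\alpha^2F_i^2/2$, so $B+\sum_iK_i\succeq\frac{t^2}{2\sigma^2}I$. ∎

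### B.4. Proof of Corollary 2.6

By Lemma B.1, the normalizing constant at step $t$ is at least $h(Y_{t-1})$. Inductively, the step is well defined and $h(Y_t)>0$. In particular, $Y_n=B+\sum_iz_iF_i\succ0$. The likelihood ratio is at most $\prod_th(Y_t)/h(Y_{t-1})\le1/h(Y_0)$. ∎

## Appendix C. Proofs of Section 3

### C.1. Proof of Theorem 3.1

Define

$$
\Psi(M)=\max_{\nu>-\alpha\lambda_{\min}(M)}\bigl\{\log h(\alpha M+\nu I)-m\nu\bigr\}.
$$

The derivative in $\nu$ is $\operatorname{Tr}(e^{\alpha M+\nu I}-I)^{-1}-m$, which decreases from $+\infty$ to $-m$. So for $M=M_{t-1}$ the maximum is attained at $\nu_t$. Using the same $\nu_t$ for $M_t$ and applying Proposition 2.1,

$$
\Psi(M_t)-\Psi(M_{t-1})\ge\log\bigl(1+\langle A_t,I-e^{-\alpha F_{i_t}}\rangle\bigr).
$$

Since $\log h\le0$, we have $\Psi(M_k)\le\alpha m\,\lambda_{\min}(M_k)$. Taking $\nu=\log(1+d/m)$ gives

$$
\Psi(0)\ge-d\log(1+m/d)-m\log(1+d/m)\ge-m\bigl(1+\log(1+d/m)\bigr).
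$$

Sum over $t$ and divide by $\alpha m$. ∎

### C.2. Proof of Theorem 3.2

Let $y_t$ be the largest score in round $t$. By (A.1), $y_t(1+\alpha\|F_i\|)\ge\alpha\langle A_t,F_i\rangle$ for every $i$. Summing with weights $\pi_i$ gives $y_t\ge\alpha m/(k+\alpha\kappa)$. With $m=\kappa$, the last inequality in (A.1) yields

$$
\log(1+y_t)\ge\frac{\alpha m}{k+3\alpha\kappa/2}.
$$

Theorem 3.1 now gives

$$
\lambda_{\min}(M_k)\ge1-\frac{3\alpha\kappa}{2k}-\frac L\alpha=1-\sqrt{6\kappa L/k}.
$$

If $k\ge24\kappa L/\epsilon^2$, this is at least $1-\epsilon/2\ge1/(1+\epsilon)$. In rank one, $\kappa=d$ and $24(1+\log2)<41$. ∎

### C.3. Proof of Theorem 3.3

**Proof sketch.** The pool has two orthogonal parts. In the first, a small learning rate overlooks one uncovered direction for a long time. In the second, a large learning rate prefers short, well-aligned vectors to the longer vectors of a tight frame.

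*Full proof.* Put

$$
p=d/2,\qquad\gamma=k/d,\qquad u=\min\{1,\sqrt{(\log p)/\gamma}\},\qquad\eta=1/\lceil30/u\rceil.
$$

Then $u/31\le\eta\le u/30$.

**Step 1: the pool.** Write $\mathbb R^d=\mathbb R^p\oplus(\mathbb R^2)^{p/2}$.

- Part I lies in $\mathbb R^p$. It contains an orthonormal Hadamard basis, with entries $\pm p^{-1/2}$, and the *coordinate* vectors $\sqrt2e_1,\dots,\sqrt2e_{p-1}$.
- Part II contains six vectors in each plane. Three *long* unit vectors lie at angles $0,\pi/3,2\pi/3$. Three *short* vectors, of squared length $1-\eta$, are perpendicular to these.

Every vector is repeated $k$ times, so replacement makes no difference.

Consider any design $M$ of total weight $k$, fractional or integral. Let $n_c$ and $n_s$ be its weights on coordinate and short vectors, and let $k_{\rm I},k_{\rm II}$ be its weights on the two parts. Then

$$
d\,\lambda_{\min}(M)\le p\,e_p^\top Me_p+\operatorname{Tr}M_{\rm II}=k-n_c-\eta n_s,
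\qquad p\,\lambda_{\min}(M)\le\min\{k_{\rm I},k_{\rm II}\}.\tag{C.1}
$$

Taking each Hadamard vector $\gamma$ times and each long vector $2\gamma/3$ times gives $M=\gamma I$, which is therefore optimal. By (C.1), every optimal fractional design uses only unit vectors. It thus has trace $k$, and so $\Sigma=\gamma I$.

Put $\beta=\alpha/\gamma$, and let $M$ be the sum of $xx^\top$ over the vectors selected so far. Entropy selection maximizes

$$
(1-e^{-\beta\|x\|^2})\,x^\top e^{-\beta M}x/\|x\|^2.
$$

Since $M$ is block diagonal, the picks within each block follow this rule for that block alone. If the final design has $\min\{k_{\rm I},k_{\rm II}\}\le k/4$, then (C.1) gives $\lambda_{\min}\le\gamma/2$. We may therefore assume that both exceed $k/4$, and it suffices to show that $n_c+\eta n_s\ge uk/400$.

**Step 2: the case $\beta<u/2$.** Let $T=\lfloor(\log p)/(2\beta)\rfloor$. Since $(\log p)/u>1$, we have $T\ge(\log p)/(2u)\ge u\gamma/2$.

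Suppose that $M_{\rm I}$ is diagonal with last entry $0$, and that its other entries lie in $\{2j,2j+2\}$ with minimum $2j$, where $j<T$. The best coordinate vector has score

$$
(1-e^{-\beta})\bigl(e^{-2j\beta}+e^{-(2j+1)\beta}\bigr).
$$

Every Hadamard vector has score at most $(1-e^{-\beta})(e^{-2j\beta}+1/p)$. Since $(2j+1)\beta<\log p$, a coordinate at level $2j$ is picked. By induction, the first $T(p-1)$ picks in Part I are coordinate vectors. Hence $n_c\ge\min\{k/4,\,T(p-1)\}\ge uk/8$.

**Step 3: the case $\beta\ge u/2$.** Fix a plane. Represent a vector of squared length $\ell$ at angle $\vartheta$ by $\ell(\cos2\vartheta,\sin2\vartheta)$, and let $\zeta$ be the sum of the representatives picked so far. The long vectors become unit vectors $v_1,v_2,v_3$ with sum zero, and the short ones become $-(1-\eta)v_j$.

The block of $M$ has eigenvalue gap $|\zeta|$. Up to a common positive factor, the scores of long vector $j$ and short vector $j$ are

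$$
1-U\,v_j\cdot\zeta\qquad\text{and}\qquad\omega\,(1+U\,v_j\cdot\zeta),
$$

where

$$
U=\frac{\tanh(\beta|\zeta|/2)}{|\zeta|},\qquad\omega=\frac{1-e^{-\beta(1-\eta)}}{1-e^{-\beta}}\in[1-\eta,1).
$$

For $0<|\zeta|\le1$, concavity gives $U\ge\tanh(\beta/2)\ge u\tanh(1/4)\ge7\eta$. We record three rules.

1. At $\zeta=0$, some long vector is picked. At $\zeta=sv_j$ with $s<0$, long vector $j$ is picked.
2. At $\zeta=sv_j$ with $s>0$, the pick is short vector $j$ or a long vector $l\ne j$. The advantage of the short vector is $g(s)=\omega-1+(\omega-\frac12)\tanh(\beta s/2)$. This is strictly increasing in $s$, and $g(1-\eta)\ge-\eta+7\eta(\frac12-\eta)(1-\eta)>0$.
3. At $\zeta=\eta v_j+v_l$ with $l\ne j$, the best short vector is $l$, with score at least $(1-\eta)(1+U(1-\eta/2))$. Every long vector has score at most $1+U(1+\eta)/2$. The difference is at least $-\eta+U(\frac12-2\eta)>0$. The next state is therefore $-\eta v_i$, where $i$ is the third index.

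If $g(\eta)<0$, the run repeats cycles of the form

$$
0\to v_j\to\eta v_j\to\eta v_j+v_l\to-\eta v_i\to(1-\eta)v_i\to0,
$$

in which long and short picks alternate.

If $g(\eta)\ge0$, then $g(s)>0$ for $s\ge2\eta$. Since $1/\eta$ is an integer, the run stays among the states of rule 3 and the states $sv_j$ with $s\in\eta\mathbb Z\cap[-1+2\eta,1]$. Every long pick leads either to a state of rule 3 or to $sv_j$ with $s\ge2\eta$. The next pick in that plane is then short.

In both cases no plane has two consecutive long picks. Using $d\le k/3$, we get $n_s\ge(k_{\rm II}-p/2)/2\ge k/12$. Thus $\eta n_s\ge uk/372$. ∎

## Appendix D. Proofs of Section 4

### D.1. Proof of Theorem 4.1

**Proof sketch.** We compare the decision at each step with a slightly biased coin, under which $h$ does not decrease in expectation. A tangent bound for $\log h$ then removes the dimension.

*Full proof.* Let $\xi$ be a Bernoulli variable with mean

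$$
p_t=\frac{1-e^{-bx_t}}{1-e^{-b}}\le\min\{1,\psi(b)x_t\}.
$$

The convex function $s\mapsto\mathbb Ee^{-s(\xi-x_t)}$ equals $1$ at $s=0$ and at $s=b$, so it is at most $1$ in between. The eigenvalues of $(b/\delta)F_t$ lie in $[0,b]$. Lemmas B.1 and A.3, followed by the definition of $z_t$, give

$$
\begin{aligned}
h(Y_{t-1})&\le\mathbb E\,h\bigl(Y_{t-1}+\tfrac b\delta(\xi-x_t)F_t\bigr)\\
&\le h(Y_t)\,\mathbb E\,e^{(\theta+\tau_t)(\xi-z_t)}\\
&\le h(Y_t)\exp\bigl(-(\theta+\tau_t)z_t+\psi(b)x_t(e^{\theta+\tau_t}-1)\bigr).
\end{aligned}
$$

By induction $h(Y_t)>0$, so $Y_t\succ0$. This is the first claim.

Taking logarithms and summing,

$$
\sum_{i\le t}(\theta+\tau_i)z_i\le\log\frac{h(Y_t)}{h(Y_0)}+\psi(b)\sum_{i\le t}x_i(e^{\theta+\tau_i}-1).
$$

The function $y\mapsto\log(1-e^{-y})$ is concave, with derivative $\tau/(br)$ at $y=a$. Applying its tangent bound to each eigenvalue of $Y_t$ gives

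$$
\log\frac{h(Y_t)}{h(Y_0)}\le\frac{\tau}{br}\operatorname{Tr}(Y_t-Y_0)=\sum_{i\le t}\tau_i(z_i-x_i).
$$

The terms $\tau_iz_i$ cancel, leaving

$$
\theta\sum_{i\le t}z_i\le\sum_{i\le t}x_i\bigl[\psi(b)(e^{\theta+\tau_i}-1)-\tau_i\bigr].
$$

The bracket increases with $\tau_i$, and $\tau_i\le\tau$. This proves the second claim. The cost bound follows by summation by parts. ∎

### D.2. Proof of Theorem 4.2

Run Algorithm 2 with $x_i=\pi_i/\rho$, and let $S=\{i:z_i=1\}$. Theorem 4.1 gives the bounds on size and cost. Since $\Lambda\succeq0$ and $\rho\ge1$, it also gives

$$
\Lambda+\sum_{i\in S}H_i\succeq(\rho^{-1}-\Delta)\,\Sigma.
$$

(a) Take $b=\theta=\tau=\epsilon/14$. Then $e^{2b}-1\le2b+3b^2$, so

$$
\rho\le(1+b)(2+3b)-1\le1+7b=1+\epsilon/2.
$$

Also $\Delta=\delta\log(1+r)/b\le\epsilon/2$. Hence $\rho^{-1}-\Delta\ge1-\epsilon$.

(b) Take $b=-\log(1-\epsilon)$, $\theta=1/\log r$ and $\tau=\theta^2$. As $r\to\infty$, we have $\rho\to\psi(b)=b/\epsilon$ and $\Delta\le(\chi+o(1))/b$. For large $r$, therefore,

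$$
\rho^{-1}-\Delta\ge\frac{\epsilon-\chi-o(1)}{b}>\frac{\epsilon-\varphi(\epsilon)}{b}=1-\epsilon.
$$

**The converse.** For $\epsilon'\in(\epsilon,1)$ and $\ell>1$, let $D$ be the relative entropy of Bernoulli$((1-\epsilon')/\ell)$ with respect to Bernoulli$(1/\ell)$. As $\ell\to\infty$, $\ell D\to\varphi(\epsilon')$. We can therefore fix $\epsilon'$, $\ell$ and $\chi'$ with $\ell D<\chi'<\chi$. Put

$$
d=\lfloor r\rfloor,\qquad k=\lceil\ell\log r/\chi'\rceil,\qquad n=k^2,\qquad\pi_i=1/k.
$$

Let the $H_i$ be diagonal, with independent Bernoulli$(1/\ell)$ entries.

Since $d=e^{O(k)}$ and $n=k^2$, Hoeffding's inequality shows that, with probability tending to one, all diagonal entries of $\Sigma$ are $(1+o(1))k/\ell$. On this event, (4.1) holds with $\delta=\chi/\log r$ for large $r$.

Fix $S$ with $|S|=k$. The diagonal entries of $\sum_{i\in S}H_i$ are independent binomial variables. By Stirling's formula, each is at most $(1-\epsilon')k/\ell$ with probability

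$$
e^{-(D+o(1))k}=r^{-\ell D/\chi'+o(1)}.
$$

So the probability that none is this small is at most $\exp(-r^{c_0})$, for some $c_0>0$. There are only $\exp(O(\log r\log\log r))$ choices of $S$. With probability tending to one, every set of size $k$, and hence every smaller set, violates $\sum_{i\in S}H_i\succeq(1-\epsilon)\Sigma$. ∎

### D.3. Proof of Theorem 4.3

Put $\ell=\log r$, and take $\delta=1$, $b=\log\ell$, $\theta=1/\ell$ and $\tau=1/\ell^2$. Let $x'=(1+\Delta)x$. Run Algorithm 2 on the fractional parts of the $x_i'$, in order of decreasing cost, and set $s_i=\lfloor x_i'\rfloor+z_i$. By Theorem 4.1,

$$
\sum_is_iF_i\succeq(1+\Delta)I-\Delta I=I,\qquad\sum_ic_is_i\le\rho(1+\Delta)\sum_ic_ix_i.
$$

Since $\psi(b)=b/(1-1/\ell)$, we have $\rho\le b\,(1+O(1/\ell))$. Therefore

$$
\rho(1+\Delta)\le\bigl(1+O(1/\ell)\bigr)\bigl(b+\log(1+br\ell^2)\bigr)=\ell+O(\log\ell).\qquad∎
$$
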